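\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A Short Proof of the Matching Guarantee\\ for Mixed Membership Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tan and Mukherjee that orthogonal Procrustes matching aligns the hidden components of partitioned tensor factorizations. The original proof rests on a perturbation theorem of Mathias for the polar decomposition. We replace that theorem by one scalar identity, obtained by evaluating the polar decomposition at an eigenvector of its orthogonal factor. The proof uses only the spectral theorem and Bessel's inequality. It also removes the logarithm from the hypothesis and enlarges the constant by a factor of $1+\sqrt2$. One further estimate gives thresholds that cannot be improved.
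\end{abstract}

\section{Introduction}

A mixed membership model with $p$ variables and $k$ hidden components can be learned by factorizing a moment tensor of size $O(p^3)$. Tan and Mukherjee \cite{TM} proposed to factorize $O(p/k)$ small overlapping sub-tensors instead. Each factorization lists the components in its own order, so the method succeeds only if these orders can be reconciled. Their main guarantee \cite[Theorem 6]{TM} states that rounding the solution of an orthogonal Procrustes problem does this correctly when the factorization error is small.

The proof in \cite{TM} has two parts. The first is a lemma showing that rounding succeeds if a certain polar factor has diagonal entries above $1/\sqrt2$. The second, which contains the difficulty, is a perturbation bound for the polar factor quoted from Mathias \cite{Mathias}; see also \cite{Barrlund}. This bound is special to real matrices and is governed by the sum of the \emph{two} smallest singular values. The more elementary bounds obtained from Sylvester equations \cite{Li,DP} involve only the smallest singular value of each matrix. They do not give the theorem, whose hypotheses allow an error almost as large as that singular value.

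In this paper, we prove the guarantee directly by locating the eigenvalues of the polar factor. There are two ingredients, both classical. The first is that each such eigenvalue points in the direction of a value of the quadratic form of the matrix. This belongs to the theory of the unitary part and the numerical range, which goes back to Horn and Steinberg \cite{HS} and Berberian \cite{Berberian}. The second is that a nonreal eigenvalue of a real orthogonal matrix has eigenvectors orthogonal to their conjugates. The two smallest singular values then enter as in Fan's minimum principle \cite{Fan}. We verify both facts where they are used, and we keep the final comparison with $1/\sqrt2$ from \cite{TM}. Our contribution is the combination, which makes Mathias's theorem unnecessary and leads to sharp thresholds.

Two other guarantees appear in \cite[\S5]{TM}, and the main proof is independent of both. Appendix~\ref{app:angle} gives a short proof of the one for smallest angle matching. Appendix~\ref{app:pqp} shows that the one on linear convergence is false without a nondegeneracy assumption, and proves the corrected statement.

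\section{Preliminaries}

\paragraph{Notations}
The singular values of a matrix are $\sigma_1\geq\sigma_2\geq\cdots$, and $\|\cdot\|_2$ is the spectral or Euclidean norm. For a complex vector $\bm v$, we write $\bar{\bm v}$ for its conjugate and $\bm v^\dagger$ for its conjugate transpose. A permutation $\psi=(\psi_1,\dots,\psi_k)$ acts on columns by $\psi\bm A=\bm A\bm P$, where $\bm P$ is the permutation matrix with $\bm P\bm e_s=\bm e_{\psi_s}$.

\paragraph{Orthogonal Procrustes matching}
Let $k\geq2$, and let $\bm\theta,\bm\theta'\in\mathbb R^{d\times k}$ be estimates of the same parameter matrix from two factorizations. As in the proof in \cite{TM}, these are the matrices passed to the matching step, after any normalization of columns. The \emph{consistent permutation} $\psi$ is the one for which corresponding columns of $\psi\bm\theta$ and $\bm\theta'$ describe the same hidden component.

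Take a singular value decomposition $\bm\theta^\top\bm\theta'=\bm U\bm\Sigma\bm V^\top$. The matrix $\bm\Psi=\bm U\bm V^\top$ minimizes $\|\bm\theta\bm\Psi-\bm\theta'\|_F$ over orthogonal matrices \cite{Schonemann}, and the matching rule is
\begin{align}
\widehat\psi_s=\arg\max_t\Psi_{ts}. \label{eq:rule}
\end{align}
The guarantees are stated in terms of
\begin{align*}
\bm H&=(\psi\bm\theta)^\top(\psi\bm\theta), & \nu&=\sigma_k(\bm H)+\sigma_{k-1}(\bm H),\\
\bm E&=(\psi\bm\theta)^\top(\bm\theta'-\psi\bm\theta), & \rho&=\sigma_1(\bm E)+\sigma_2(\bm E).
\end{align*}
The matrix $\bm H$ is positive semidefinite, with eigenvalues $\sigma_j(\bm H)=\sigma_j(\bm\theta^\top\bm\theta)$.

\section{Provable Guarantees}

In this section, we first prove the matching theorem and then determine how far its hypotheses can be relaxed.

\subsection{Sufficient conditions for Procrustes matching}

Theorem 6 of \cite{TM} asserts that \eqref{eq:rule} returns $\psi$ whenever
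\begin{align}
\|\bm E\|_2<\sigma_k(\bm H)
\quad\text{and}\quad
-\frac{\|\bm E\|_2}{\rho}\log\left(1-\frac{\rho}{\nu}\right)<\frac{2-\sqrt2}{4}, \label{eq:tm}
\end{align}
where the expression with the logarithm is read as $0$ if $\bm E=0$. Since $-\log(1-x)\geq x$, these conditions imply $\|\bm E\|_2/\nu<(2-\sqrt2)/4<\sqrt2/4$. The following theorem therefore contains theirs.

\begin{theorem}\label{thm:main}
Rule \eqref{eq:rule} returns the consistent permutation $\psi$, with no ties, if
\[
\|\bm E\|_2<\sigma_k(\bm H)\quad\text{and}\quad\frac{\|\bm E\|_2}{\nu}<\frac{\sqrt2}{4}.
\]
\end{theorem}

\begin{proof}
The matrix $\bm R=\bm P^\top\bm\Psi$ is real orthogonal, $\bm S=\bm P^\top\bm U\bm\Sigma\bm U^\top\bm P$ is positive semidefinite, and $\bm H+\bm E=\bm P^\top\bm\theta^\top\bm\theta'=\bm S\bm R$. Let $\bm v\in\mathbb C^k$ be a unit eigenvector of $\bm R$ with eigenvalue $\lambda$, so that $|\lambda|=1$. Writing $h=\bm v^\dagger\bm H\bm v$ and $\eta=\bm v^\dagger\bm E\bm v$, we have
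\begin{align}
h+\eta=\lambda\,\bm v^\dagger\bm S\bm v. \label{eq:key}
\end{align}
Here $h\geq\sigma_k(\bm H)>\|\bm E\|_2\geq|\eta|$ and $\bm v^\dagger\bm S\bm v\geq0$, so $\Re\lambda>0$. In particular, if $\lambda$ is real then $\lambda=1$.

If $\lambda$ is not real, then $\bar{\bm v}$ is an eigenvector for $\bar\lambda\neq\lambda$ and is therefore orthogonal to $\bm v$. Bessel's inequality gives
\begin{align}
2|\bm a^\top\bm v|^2=|\bm a^\top\bm v|^2+|\bm a^\top\bar{\bm v}|^2\leq1
\quad\text{for every real unit vector }\bm a. \label{eq:half}
\end{align}
Expanding in a real orthonormal eigenbasis of $\bm H$, we see that $h$ is an average of the eigenvalues of $\bm H$ with weight at most $1/2$ on the smallest. Thus $h\geq\nu/2$. Multiply \eqref{eq:key} by $\bar\lambda$ and take imaginary parts to get $h\Im\lambda=\Im(\bar\lambda\eta)$. Hence
\begin{align}
|\Im\lambda|\leq\frac{|\eta|}{h}\leq\frac{2\|\bm E\|_2}{\nu}<\frac1{\sqrt2}. \label{eq:sine}
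\end{align}

In both cases $\Re\lambda>1/\sqrt2$. Since $\bm R$ is unitarily diagonalizable, each diagonal entry is a convex combination of its eigenvalues, so $\Psi_{\psi_s s}=R_{ss}>1/\sqrt2$. Column $s$ of $\bm\Psi$ is a unit vector, so its other entries are below $1/\sqrt2$, and $\widehat\psi_s=\psi_s$.
\end{proof}

The proof shows what each hypothesis is for. The first excludes the eigenvalue $-1$ and rotations through a right angle or more. The second keeps the remaining rotation angles below $\pi/4$. A rotation moves a whole plane, which is why two eigenvalues of $\bm H$ resist it. The entry $\Psi_{\psi_s s}$ also dominates its row, so exchanging $\bm\theta$ and $\bm\theta'$ in the rule returns $\psi^{-1}$ under the same hypotheses.

\subsection{Sharp thresholds}

The proof of the theorem of \cite{TM} is complete. Applying \eqref{eq:half} to $\bm E$ as well as to $\bm H$ gives a further improvement.

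\begin{theorem}\label{thm:sharp}
Rule \eqref{eq:rule} returns $\psi$, with no ties, if $\|\bm E\|_2<\sigma_k(\bm H)$ and $\rho<\nu/\sqrt2$. Neither inequality can be made non-strict, even for real matrices with unit columns.
\end{theorem}

\begin{proof}
Take a real singular value decomposition $\bm E=\sum_j\sigma_j(\bm E)\bm a_j\bm b_j^\top$. For nonreal $\lambda$, the weights $w_j=|\bm a_j^\top\bm v|\,|\bm b_j^\top\bm v|$ are at most $1/2$ by \eqref{eq:half}, and their sum is at most $1$ by Cauchy--Schwarz. Thus $|\eta|\leq\sum_jw_j\sigma_j(\bm E)\leq\rho/2$. Now \eqref{eq:sine} becomes $|\Im\lambda|\leq\rho/\nu<1/\sqrt2$, and the rest of the proof is unchanged.

For sharpness, let $k=2$ and let $\psi$ be the identity. Let $\bm G$ be the plane rotation through $\beta\in(0,\pi/2)$, and take
\[
\bm\theta=\begin{bmatrix}\bm I\\ \bm 0\end{bmatrix},\qquad
\bm\theta'=\begin{bmatrix}\cos\beta\,\bm G\\ \sin\beta\,\bm I\end{bmatrix}.
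\]
Then $\bm H=\bm I$, $\bm\Psi=\bm G$, and both singular values of $\bm E=\cos\beta\,\bm G-\bm I$ equal $\sin\beta$. The first hypothesis holds and $\rho/\nu=\sin\beta$. The first column of $\bm\Psi$ is $(\cos\beta,\sin\beta)^\top$, so the rule ties at $\beta=\pi/4$ and errs for larger $\beta$.

Next let $\bm\theta$ have columns $(\cos\beta,\pm\sin\beta)^\top$, and let both columns of $\bm\theta'$ be $(1,0)^\top$. The eigenvalues of $\bm H$ are $2\cos^2\beta$ and $2\sin^2\beta$. The matrix $\bm E$ is symmetric, with eigenvalues $2\cos\beta\,(1-\cos\beta)$ and $-2\sin^2\beta$. For small $\beta>0$ the second hypothesis holds and $\|\bm E\|_2=\sigma_2(\bm H)$. But $\bm\theta^\top\bm\theta'=\cos\beta\,\bm1\bm1^\top$, so the transposition is a valid choice of $\bm\Psi$.
\end{proof}

\section{Conclusions}

The consistency of Procrustes matching follows from the scalar identity \eqref{eq:key} and the orthogonality of conjugate eigenvectors. No perturbation theorem for the polar decomposition is needed. The same argument replaces the logarithmic condition in \eqref{eq:tm} by $\rho<\nu/\sqrt2$, whose constant is best possible for real parameter matrices.

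\appendix

\section{Smallest Angle Matching}\label{app:angle}

This rule pairs each column of one estimate with the column of the other estimate that is nearest in angle. Let $\alpha$ be the least angle between two columns of the true parameter matrix. By the half-angle formula, the hypothesis of \cite[Theorem 5]{TM} says that every estimated column has relative Euclidean error below $1-\cos(\alpha/4)$. This is at most $\sin(\alpha/4)$, so the next statement contains that theorem. The triangle inequality step is taken from \cite{TM}.

\begin{theorem}
Smallest angle matching is consistent if every estimated column has relative error below $\sin(\alpha/4)$.
\end{theorem}

\begin{proof}
A vector at angle at least $\alpha/4$ from $\bm a$ is at distance at least $\|\bm a\|_2\sin(\alpha/4)$ from $\bm a$. Each estimated column is therefore at angle less than $\alpha/4$ from its true column. By the triangle inequality for angles, two estimates of the same column are less than $\alpha/2$ apart, and estimates of different columns are more than $\alpha/2$ apart.
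\end{proof}

\section{Convergence of Parallel Quadratic Programming}\label{app:pqp}

Here $\succeq$, $\succ$, the positive part $(\cdot)_+$, the product $*$ and the quotient $\oslash$ are entrywise. Let $\bm Q$ be symmetric positive definite, and let $\bm x^\star$ minimize $f(\bm x)=\frac12\bm x^\top\bm Q\bm x+\bm z^\top\bm x$ over $\bm x\succeq0$. The factorization step of \cite{TM} uses the update of \cite{Brand} in the form
\[
\bm x'=\bm x*(\bm Q^-\bm x+\bm z^-)\oslash(\bm Q^+\bm x+\bm z^+),\qquad
\bm Q^\pm=(\pm\bm Q)_++\diag(\bm\gamma),\quad \bm z^\pm=(\pm\bm z)_++\bm\phi.
\]
Theorem 7 of \cite{TM} asserts monotonicity and linear convergence when $\bm\gamma\succeq(-\bm Q)_+\bm1$ and $\bm\phi$ strictly exceeds an explicit nonnegative vector, which vanishes if $\bm z=0$. The argument there treats one update from a point differing from $\bm x^\star$ in one coordinate, and this does not give a rate. Indeed, the scalar data $Q=\phi=1$, $z=\gamma=0$ satisfy the hypotheses, but $x'=x/(1+x)$ produces $1,\frac12,\frac13,\dots$.

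The missing assumption is strict complementarity, whose role for related updates is known \cite{SSL,BBV}. The majorization below follows Lee and Seung \cite{LS}.

\begin{theorem}
Let $\bm\gamma\succeq(-\bm Q)_+\bm1$ and $\bm\phi\succ0$, and put $\bm g^\star=\bm Q\bm x^\star+\bm z$. From any positive starting point, $f$ is nonincreasing and the iterates converge to $\bm x^\star$. The error decays geometrically if and only if $\bm x^\star+\bm g^\star\succ0$.
\end{theorem}

\begin{proof}
The iterates stay positive. Put $\bm g=\bm Q\bm x+\bm z$, $\bm d=\bm Q^+\bm x+\bm z^+\succeq\bm\phi$ and $\bm K=\diag(\bm d\oslash\bm x)$, so that $\bm x'=\bm x-\bm K^{-1}\bm g$. The matrix $\bm Q^-$ is positive semidefinite by diagonal dominance, so
\[
\bm y^\top(\bm K-\bm Q)\bm y=\frac12\sum_{i,j}Q^+_{ij}x_ix_j\Big(\frac{y_i}{x_i}-\frac{y_j}{x_j}\Big)^2+\bm y^\top\bm Q^-\bm y+\sum_i\frac{z_i^+y_i^2}{x_i}\geq0.
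\]
Since $\bm y=\bm x'-\bm x$ minimizes $\bm g^\top\bm y+\frac12\bm y^\top\bm K\bm y$, it follows that
\begin{align}
f(\bm x')\leq f(\bm x)+\bm g^\top\bm y+\tfrac12\bm y^\top\bm K\bm y\quad\text{for all }\bm y. \label{eq:major}
\end{align}
Taking $\bm y=\bm x'-\bm x$ gives $f(\bm x)-f(\bm x')\geq\frac12\bm y^\top\bm Q\bm y$. Thus $f$ is nonincreasing, the iterates are bounded, and the steps tend to zero.

Every limit point is then a fixed point, so it satisfies $x_ig_i=0$ for all $i$. There is at most one such point with each support, because principal submatrices of $\bm Q$ are invertible. A bounded sequence with vanishing steps and finitely many limit points converges. If $g_i<0$ at the limit, the positive coordinate $x_i$ would tend to $0$ while eventually increasing, which is impossible. The limit thus satisfies the Karush--Kuhn--Tucker conditions and equals $\bm x^\star$.

If $x_i^\star=g_i^\star=0$ for some $i$, then $x_i'/x_i=1-g_i/d_i\to1$, so the decay is not geometric. Otherwise put $\bm y=\bm x^\star-\bm x$ and
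\[
\Delta=f(\bm x)-f(\bm x^\star)=\bm g^{\star\top}\bm x+\tfrac12\bm y^\top\bm Q\bm y.
\]
Where $x_i^\star=0$, we have $y_i^2/x_i=x_i\leq\Delta/g_i^\star$. Where $x_i^\star>0$, the coordinate $x_i$ is bounded away from zero and $y_i^2\leq2\Delta/\lambda_{\min}(\bm Q)$. As $\bm d$ is bounded, $\bm y^\top\bm K\bm y\leq C\Delta$ along the whole sequence for some constant $C\geq1$. Convexity gives $\bm g^\top\bm y\leq-\Delta$, so \eqref{eq:major} applied to $\bm y/C$ yields
\[
f(\bm x')-f(\bm x^\star)\leq\Big(1-\frac1{2C}\Big)\Delta.
\]
Hence $\Delta$ decays geometrically, and so does $\|\bm y\|_2^2\leq2\Delta/\lambda_{\min}(\bm Q)$.
\end{proof}

\end{document}
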